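# Implicitly Learning to Answer Arbitrary First-Order Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Belle and Juba showed how to answer ground queries using universally quantified clauses that are learned implicitly from partial examples. They left quantified queries open. We extend their theorem to queries, explicit knowledge and implicit knowledge with arbitrary quantifier alternation. The algorithm always halts, and the number of examples is unchanged.

In the original observation model, we remove the rank bound, reduce the number of extra names needed from $k$ to one, and determine exactly which queries can be handled. All remaining queries can be handled if each example contains randomly drawn individuals and universal quantifiers tolerate exceptions of probability less than $\epsilon$. The number of individuals needed per example has a sharp threshold at $(w/\epsilon)\ln(1/\epsilon)$, where $w$ bounds the number of free variables of a universal subformula. Implicit clauses of rank $k$ may go unwitnessed on a $\Theta(\epsilon^k/\log^{k-1}(1/\epsilon))$ fraction of bindings, and this is also optimal. For queries with first-order proofs of bounded width, we give a polynomial-time algorithm.

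## 1 Introduction

A reasoner that obtains its premises from data must accept that they will sometimes be false. The PAC semantics of Valiant [2000] accounts for this by measuring the probability with which a formula holds. Juba [2013] showed that such premises can be used without ever being written down: it is enough to try to prove the query in each partially observed example. This is known as *implicit learning*.

Belle and Juba [2019, Theorem 13] brought the idea to first-order logic over an infinite domain. Their algorithm receives a set $\Delta$ of universally quantified clauses, a ground query $\alpha$, a bound $k$, and $\frac{1}{2\gamma^2}\ln\frac2\delta$ examples. With probability $1-\delta$, its estimate exceeds the validity of $\Delta\supset\alpha$ by at most $\gamma$. The estimate is also at least $p-\gamma$ whenever some further set $\mathcal I$ of such clauses satisfies three conditions:

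1. $\Delta\wedge\mathcal I\models\alpha$;
2. every clause has at most $k$ variables;
3. with probability $p$, an example witnesses $\mathcal I$ for the names in $\Delta$ and $\alpha$ together with $k$ others.

They leave queries with quantifiers for future research, and expect that these will need stronger assumptions.

Implicit learning has since been extended to arithmetic [Rader et al., 2021] and to relational probabilistic inference with universal constraints of bounded rank [Ge et al., 2026]. The closest result on quantified queries is that of Ge and Juba [2026, Theorem 17]. Their query is a single universal clause. They assume that violations of candidate premises are visible with probability bounded below, following Michael [2010]. Completeness requires perfectly valid premises and a treelike proof of bounded space, and the sample size grows with the number of atoms and the space bound. None of these results covers alternating quantifiers.

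In this work, we prove the following.

- **In the original model**, the guarantee extends to existential queries and to implicit knowledge of any rank and quantifier structure. One extra name suffices (Corollary 9). Our algorithm succeeds on every query for which any estimator does (Proposition 11).
- **With randomly drawn names**, the guarantee extends to queries of arbitrary quantifier structure (Theorem 8). Neither the number of examples nor the number of names needed for soundness depends on $\mathcal I$ or on a proof of the query. The algorithm halts even though $\Delta\wedge\mathcal I\models\alpha$ is undecidable.
- **The bounds are optimal.** The number of names is sharp in its leading constant, and the permitted fraction of unwitnessed bindings is sharp up to a constant factor (Theorem 12).
- **Polynomial time** suffices for proofs of bounded width, whatever their length and whatever the length of the implicit clauses (Theorem 14).

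The second result has a price: soundness refers to a semantics in which a universal quantifier ignores a set of exceptions of probability less than $\epsilon$. Our lower bounds show that the tolerance cannot be dropped. Ge and Juba certify classical truth under their assumption on masks, whereas our masks are arbitrary, so on universal clauses the two results are incomparable.

We remark that the tolerant reading of $\forall$ is due to Terwijn [2005]. He used sampling to decide approximate truth in a single structure whose atomic facts are all available. Kuželka et al. [2018] bound the errors in ground literals derived from imperfect relational rules, by restricting the inference relation. Here the premises are unknown, facts are hidden arbitrarily, and entailment is unrestricted. Our method is to transfer the entailment to a finite structure and then transfer its conclusion back to the infinite one. The standard tools involved are credited where they are used.

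## 2 Logical Framework

**Language:** We use a relational first-order language with equality. Its constants, called *names*, are the elements of $\mathbb N$.

**Semantics:** A model $M$ assigns a truth value to each ground atom. Quantifiers range over $\mathbb N$, and equality is identity of names. Entailment $\models$ refers to these models.

**Representation:** We keep the restriction on equality made by Belle and Juba, and drop the others.

**Definition 1.** A sentence is *acceptable* if each of its equalities has the form $x=a$, for a variable $x$ and a name $a$. A name is *spare* for a sentence if it occurs in none of its equalities.

A *$\forall$-clause* is an acceptable sentence $\forall\vec x\,(e\supset c)$, where $e$ is a Boolean combination of equalities and $c$ is a disjunction of literals. A *proper$^+$* knowledge base (KB) is a finite conjunction of $\forall$-clauses. Its *rank* is the largest number of variables in a clause.

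Throughout, the explicit KB $\Delta$ and the query $\alpha$ are acceptable sentences, and $A$ is the set of names they mention. Let $\beta$ be the negation normal form of $\Delta\supset\alpha$. Let $\ell$ be the number of universal quantifiers in $\beta$. Let $w$ be the largest number of free variables in a subformula of $\beta$ of the form $\forall y\,\psi$, with $w=0$ if there is none.

**Grounding:** Let $\chi$ be a sentence and $C$ a finite nonempty set containing its names. The ground formula $\chi^C$ is obtained by expanding $\forall$ and $\exists$ as conjunctions and disjunctions over $C$, and evaluating the equalities. Thus $M\models\chi^C$ says that $\chi$ holds in the substructure of $M$ on $C$.

**Reasoning:** Entailment between acceptable sentences is undecidable, but it survives grounding. The reason is the classical fact that logic without equality cannot detect the duplication of an element.

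**Lemma 2.** *Let $C$ be finite and $c\in C$. Let $\pi:\mathbb N\to C$ fix $C$ and send every other name to $c$. Define $M^\pi$ by $M^\pi[P(\vec a)]=M[P(\pi\vec a)]$. If $\chi$ is acceptable, its names lie in $C$, and $c$ is spare for it, then $M^\pi\models\chi$ iff $M\models\chi^C$.*

**Proof.** We show by induction on subformulas that $M^\pi\models\psi(\vec a)$ iff $M\models\psi(\pi\vec a)^C$. For relational atoms this is the definition. An equality $x=u$ has $u\in C\setminus\{c\}$, and then $a=u$ iff $\pi a=u$. Connectives are immediate. The quantifier cases hold because $\pi$ maps onto $C$. ∎

**Lemma 3.** *Suppose $\mathcal I$ is acceptable and $\Delta\wedge\mathcal I\models\alpha$. Let $C$ be finite and contain the names of $\beta$ and $\mathcal I$, as well as a name spare for both. Then every model of $\mathcal I^C$ satisfies $\beta^C$.*

**Proof.** If $M\models\mathcal I^C$, then $M^\pi\models\mathcal I$ by Lemma 2. Hence $M^\pi\models\beta$, and Lemma 2 gives $M\models\beta^C$. ∎

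## 3 Generalizing PAC-Semantics

A finite example cannot exclude one exceptional individual in an infinite domain. We therefore measure exceptions among individuals as well as among models. A *world* is a pair $(M,\mu)$, where $\mu$ is a probability distribution on names. Worlds come from an arbitrary unknown distribution $D$, and all events we consider are assumed measurable. Up to the strictness of the inequality, the following notion of truth is Terwijn's.

**Definition 4.** For sentences in negation normal form, *$\epsilon$-truth* in $(M,\mu)$ is defined by the usual rules for literals, $\wedge$, $\vee$ and $\exists$, and by
$$\forall y\,\psi(y)\text{ is $\epsilon$-true}\quad\text{iff}\quad\mu\{a:\psi(a)\text{ is not $\epsilon$-true}\}<\epsilon .$$
The *validity at tolerance $\epsilon$* of a sentence is the probability under $D$ that it is $\epsilon$-true. Its *classical validity* is the probability that it is true.

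By induction, truth implies $\epsilon$-truth. The two coincide for $\beta$ when $\ell=0$. They also coincide in any world where every false instance of a universal subformula has counterexamples of mass at least $\epsilon$.

If $\Delta$ is proper$^+$, it contributes only existential quantifiers to $\beta$. In that case $\beta$ is $\epsilon$-true exactly when $\Delta$ is classically false or $\alpha$ is $\epsilon$-true.

For example, let
$$\alpha=\forall u\,\exists x\,\forall y\,\neg\mathit{Prefers}(u,y,x).$$
At tolerance $\epsilon$, this says that nearly every customer has an item to which they prefer almost nothing. Let $\Delta$ say that $\mathit{Prefers}(u,y,x)$ implies $\mathit{Cheaper}(y,x)$. Then $\alpha$ follows from a $\forall$-clause forbidding chains of $j$ successively cheaper items. The learner will be able to use such a clause without knowing $j$ and without observing any preference.

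## 4 Partial Observability

A *partial model* $N$ assigns truth values to finitely many ground atoms. It is *consistent* with $M$ if it agrees with $M$ on those atoms. For a ground formula $\phi$, the *restriction* $\phi|_N$ substitutes the assigned values.

We say that $\phi$ is *witnessed* in $N$ if it evaluates to true under the strong Kleene rules, with unassigned atoms unknown. A witnessed formula holds in every model consistent with $N$. For a $\forall$-clause $\chi$, witnessing $\chi^C$ is what Belle and Juba call witnessing $\chi$ for the names $C$.

**Definition 5.** An *example with $n$ draws* is generated as follows.

1. A world $(M,\mu)$ is drawn from $D$.
2. The environment chooses a set $B\supseteq A$ of at most $b$ names.
3. Names $s_1,\dots,s_n$ are drawn independently from $\mu$. We write $S$ for the set of these names.
4. The environment chooses a partial model $N$ consistent with $M$.

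The environment's choices may be randomized, and may depend in any way on the preceding steps. The learner receives $(B,\vec s,N)$.

The original model is the case $n=0$. There we let $B$ consist of $A$, the names in $N$, and one further name. The bound $b$ will play no role in that case.

The learner has one parameter $d\ge0$, the number of draws it may disregard.

**Definition 6.** A nonempty set $C$ is *large* if $A\subseteq C\subseteq B\cup S$ and $s_i\in C$ for all but at most $d$ indices $i$. It is *admissible* if it also contains a name spare for $\beta$.

A sentence $\mathcal I$ is *confirmed on $C$* if $C$ contains the names of $\beta$ and $\mathcal I$, contains a name spare for both, and $\mathcal I^C$ is witnessed in $N$.

The next lemma takes us from a finite structure back to the world. For $n\ge w$, put
$$\kappa=\ell\,(b+n)^w\,\Pr[\mathrm{Bin}(n-w,\epsilon)\le d],$$
with $\kappa=0$ when $\ell=0$. The proof combines the Tarski–Vaught test with an $\epsilon$-net argument [Haussler and Welzl, 1987], using the union bound familiar from sample compression [Littlestone and Warmuth, 1986].

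**Lemma 7.** *Fix the world and $B$. With probability at least $1-\kappa$ over the draws, the following holds for all large $C$ at once: if $M\models\beta^C$, then $\beta$ is $\epsilon$-true.*

**Proof.** Call the draws *representative* if the following holds for every subformula $\forall y\,\psi(\vec x,y)$ of $\beta$ and every tuple $\vec a$ from $B\cup S$. If $\forall y\,\psi(\vec a,y)$ is not $\epsilon$-true, then $\psi(\vec a,s_i)$ fails to be $\epsilon$-true for more than $d$ indices $i$.

Describe $\vec a$ by giving, for each coordinate, an element of $B$ or the index of a draw. There are at most $\ell(b+n)^w$ pairs consisting of a subformula and a description. Fix one pair, and condition on the at most $w$ draws that it mentions. This determines $\vec a$. If $\forall y\,\psi(\vec a,y)$ is not $\epsilon$-true, each remaining draw independently makes $\psi(\vec a,s_i)$ fail with probability at least $\epsilon$. At least $n-w$ draws remain. By a union bound, the draws are representative with probability at least $1-\kappa$.

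Suppose they are, and let $C$ be large. We show by induction that, for every subformula $\chi$ and every tuple $\vec a$ from $C$, if $M\models\chi(\vec a)^C$ then $\chi(\vec a)$ is $\epsilon$-true.

Literals, $\wedge$ and $\vee$ are immediate. For $\exists$, apply the induction hypothesis to a witness in $C$. For $\forall y\,\psi$, the hypothesis shows that $\psi(\vec a,c)$ is $\epsilon$-true for every $c\in C$. Since $C$ is large, at most $d$ draws make it fail. Representativeness then shows that $\forall y\,\psi(\vec a,y)$ is $\epsilon$-true. ∎

## 5 Implicit Learnability

The learner never decides a first-order entailment. It only asks whether the visible facts exclude a counterexample to $\beta$ on a finite set of names.

> **Algorithm 1: Reasoning with implicit learning, for quantified queries**
>
> **Input:** $m$ examples, sentences $\Delta$ and $\alpha$, an integer $d\ge0$.
>
> 1. For each example $(B,\vec s,N)$, *accept* it if $(\neg\beta)^C|_N$ is propositionally unsatisfiable for some admissible $C$.
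> 2. Return the fraction $\hat p$ of examples accepted.

Each example has finitely many admissible sets, so the algorithm halts.

**Theorem 8.** *Let $\Delta$ and $\alpha$ be acceptable sentences, let $\epsilon,\gamma,\delta\in(0,1)$, and let $n\ge w$. Suppose Algorithm 1 receives $m\ge\frac1{2\gamma^2}\ln\frac2\delta$ i.i.d. examples with $n$ draws each. With probability at least $1-\delta$, all of the following hold.*

**I.** *If the validity of $\beta$ at tolerance $\epsilon$ is at most $p$, then $\hat p\le p+\gamma+\kappa$.*

**II.** *Suppose there is an acceptable sentence $\mathcal I$ such that*

1. *$\Delta\wedge\mathcal I\models\alpha$, and*
2. *with probability at least $p$, $\mathcal I$ is confirmed on some admissible set.*

*Then $\hat p\ge p-\gamma$.*

**III.** *Let $1\le k\le n-d$. Suppose there are a proper$^+$ KB $\mathcal I$ of rank at most $k$, with names in $A$, and an event $\mathcal E$ of probability at least $p$, such that*

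1. *$\Delta\wedge\mathcal I\models\alpha$, and*
2. *given $\mathcal E$, $\mathcal I$ is confirmed on $A\cup\{s_i:i\in J\}$ with probability at least $1-\theta$, where $J$ is an independent, uniformly random set of $k$ indices.*

*Then*
$$\hat p\ge p-\gamma-\frac{\theta}{d+1}\binom nk .$$

**Proof.** Let $p^*$ be the probability that an example is accepted. By Hoeffding's inequality,
$$\Pr[\,|\hat p-p^*|>\gamma\,]\le2e^{-2m\gamma^2}\le\delta .$$
It remains to bound $p^*$ in each part.

**Part I: acceptance certifies the query.** Suppose an example is accepted using $C$. Since $N$ is consistent with the underlying model $M$, we have $M\models\beta^C$. Lemma 7 covers all large $C$ at once, so it applies however $N$ and $C$ were chosen. Thus the probability that the example is accepted while $\beta$ is not $\epsilon$-true is at most $\kappa$. Hence $p^*\le p+\kappa$.

**Part II: confirmation forces acceptance.** Suppose $\mathcal I$ is confirmed on an admissible $C$. Every model consistent with $N$ satisfies $\mathcal I^C$, and so satisfies $\beta^C$ by Lemma 3. Therefore $(\neg\beta)^C|_N$ is unsatisfiable. Hence $p^*\ge p$.

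**Part III: a few failures can be deleted.** We use the deletion method of probabilistic combinatorics. Call a set $J$ of $k$ indices *bad* if $\mathcal I$ is not confirmed on $A\cup\{s_i:i\in J\}$. Given $\mathcal E$, the expected number of bad sets is at most $\theta\binom nk$. By Markov's inequality, there are more than $d$ of them with conditional probability at most $\theta\binom nk/(d+1)$.

Suppose there are at most $d$. Discard one index from each, and let $C$ consist of $A$ and the names at the remaining indices. Then $C$ is large, at least $k$ indices remain, and no $k$ of them form a bad set. In particular, $C$ contains a name spare for $\beta$ and $\mathcal I$.

An instance over $C$ of a clause of $\mathcal I$ uses at most $k$ names outside $A$. It is therefore an instance over $A\cup\{s_i:i\in J\}$ for some $J$ that is not bad, and so it is witnessed. Thus $\mathcal I$ is confirmed on the admissible set $C$, and the example is accepted as in Part II. Hence $p^*\ge p-\theta\binom nk/(d+1)$. ∎

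We first specialize to the original model, where no names are drawn and no tolerance is needed.

**Corollary 9.** *Let $\Delta$ be proper$^+$, let $\alpha$ be ground or existential, and let $n=0$. Then I holds for classical validity with $\kappa=0$, and II holds for every acceptable $\mathcal I$. In particular, an implicit KB with names in $A$ need only be witnessed for $A$ and one other name, whatever its rank.*

**Proof.** Here $\ell=0$, which gives the first claim. For the second, suppose $\mathcal I^{A\cup\{c\}}$ is witnessed, with $c\notin A$. If $c$ occurs in $N$, then $A\cup\{c\}$ is admissible. Otherwise replace $c$ by the further name in $B$. Neither name occurs in $N$ or $\mathcal I$, so witnessing is unaffected. ∎

This contains Theorem 13 of Belle and Juba, with the same sample size, since a proper$^+$ KB witnessed for $A\cup\{c_1,\dots,c_k\}$ is witnessed for $A\cup\{c_1\}$. We read that theorem with the names of $\mathcal I$ lying in $A$, as the grounding step in its proof requires.

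For the other queries, we choose $n$ to make $\kappa$ small.

**Corollary 10.** *Let $\ell\ge1$.*

**(a)** *Fix $\ell$, $b$, $w\ge1$ and $\xi>0$. If $d=0$ and $n=\lceil(1+\xi)(w/\epsilon)\ln(1/\epsilon)\rceil$, then $\kappa\to0$ as $\epsilon\to0$.*

**(b)** *Let*
$$n=\Big\lceil 2w+\frac{16}{\epsilon}\Big(w\ln\big(b+\tfrac{16w}{\epsilon}\big)+\ln\frac\ell\gamma\Big)\Big\rceil,\qquad d=\Big\lfloor\frac{\epsilon(n-w)}2\Big\rfloor,$$
*where the term $w\ln(\cdot)$ is zero if $w=0$. Then $\kappa\le\gamma$. Moreover, the last term in III is at most $\gamma$ whenever $\theta\le\gamma\epsilon/(4n^{k-1})$.*

**Proof.** In (a),
$$\kappa\le\ell(b+n)^we^{-\epsilon(n-w)}=O\big(\epsilon^{\xi w}\ln^w(1/\epsilon)\big).$$

In (b), the Chernoff bound gives $\kappa\le\ell(b+n)^we^{-\epsilon(n-w)/8}$. For $z>0$ we have $\ln(b+n)\le\ln(b+z)+n/z$. Taking $z=16w/\epsilon$ when $w\ge1$, we obtain
$$\ln\kappa\le\ln\ell+w\ln\big(b+\tfrac{16w}\epsilon\big)-\frac{\epsilon(n-2w)}{16}\le\ln\gamma .$$
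The same bound is immediate when $w=0$. Finally, $d+1\ge\epsilon(n-w)/2\ge\epsilon n/4$, so $\theta\binom nk/(d+1)\le4\theta n^{k-1}/\epsilon$. ∎

With $w\ge1$ and the other parameters fixed, part (b) permits
$$\theta=\Theta\!\left(\frac{\epsilon^k}{\log^{k-1}(1/\epsilon)}\right).$$
A union bound over the instances used in a proof of $\alpha$ would depend on the size of that proof. This bound depends on $\mathcal I$ only through its rank.

## 6 Limits of Learnability

We first determine how far the original model extends. Call $\beta$ *persistent* if $M\models\beta^C$ implies $M\models\beta$, for every model $M$ and every finite $C\supseteq A$ containing a name spare for $\beta$. Existential sentences are persistent, while $\forall x\,P(x)$ is not.

**Proposition 11.** *Let $n=0$ and $\gamma,\delta<1/2$, and read I with classical validity and $\kappa=0$. If $\beta$ is persistent, Algorithm 1 satisfies I and II. Otherwise no estimator does, with any number of examples.*

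**Proof.** If $\beta$ is persistent, acceptance implies $M\models\beta^C$ and hence $M\models\beta$. This gives I, and the proof of II is unchanged.

Otherwise choose $M$ and $C$ violating persistence. Let the model always be $M$, let $B\supseteq C$, and let $N$ reveal all atoms over $C$ with predicates in $\beta$. The sentence $\mathcal I=\beta$ satisfies $\Delta\wedge\mathcal I\models\alpha$ and is always confirmed on $C$. Then II requires $\hat p\ge1-\gamma$, while I requires $\hat p\le\gamma$. ∎

Next we show that both parts of Corollary 10 are optimal. Take $\Delta$ empty, $A=B=\emptyset$, and
$$\alpha_w=\exists x\,\forall y\,\neg E(x,y)\ \vee\ \exists x_1\cdots\exists x_w\,\forall y\,\neg R(x_1,\dots,x_w,y).$$
For this query $\ell=2$, and the parameter $w$ is the one in the subscript. The examples below use a finite vocabulary and reveal every atom over $S$.

**Theorem 12.** *Let $\epsilon=1/L$ for an integer $L\to\infty$.*

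**(a)** *Fix $w\ge1$ and $\xi\in(0,1)$, and let $1\le n\le(1-\xi)(w/\epsilon)\ln(1/\epsilon)$. There are a proper$^+$ KB $\mathcal I\models\alpha_w$ and distributions $D_0,D_1$ such that:*

- *under $D_0$, $\alpha_w$ is never $\epsilon$-true;*
- *under $D_1$, $\mathcal I$ is always true and always confirmed on $S$;*
- *the two distributions of an example have total variation distance $o(1)$.*

**(b)** *Fix $k\ge2$. There are a proper$^+$ KB $\mathcal I\models\alpha_1$ of rank $k$, without names, and a world in which $\alpha_1$ is not $\epsilon$-true, such that $\mathcal I$ is confirmed on $k$ independent draws with probability $1-O\big(\epsilon^k/\log^{k-1}(1/\epsilon)\big)$.*

In (a), it follows that $\mathcal I$ is confirmed with probability $1-o(1)$ under $D_0$ as well. So with this few draws, guarantees I and II with errors below $1/3$ contradict each other, whatever the estimator and the number of examples. In the same way, (b) shows that the order of the permitted $\theta$ cannot be increased for any $n$ or $m$.

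**Proof.** Both parts use one construction. Its ingredients are:

- a finite set $V$ of names, with a distribution $\mu$ on $V$;
- a *phase* map $z:V\to\mathbb Z_L$, under which each phase has mass $\epsilon$;
- for each $i\in\mathbb Z_L^w$, a set $W_i\subseteq V$ of mass $\epsilon$.

On $V$, let $E(a,a')$ hold iff $z(a')=z(a)+1$. Let $R(a_1,\dots,a_w,a')$ hold iff $a'\in W_{(z(a_1),\dots,z(a_w))}$. For each $a\in V$, add a unary *label* $T_a$ that holds only of $a$. Extend this structure to a model $M$ by duplicating an element, as in Lemma 2.

Every name has $E$-successors of mass $\epsilon$, and every $w$-tuple has $R$-successors of mass $\epsilon$. So $\alpha_w$ is not $\epsilon$-true in $(M,\mu)$.

Let $\mathcal I_0$ contain the clause $\forall x\bigvee_{a\in V}T_a(x)$. For each false atom $P(a_1,\dots,a_j)$ over $V$ with $P\in\{E,R\}$, let it also contain
$$\forall\vec x\,\big(\neg T_{a_1}(x_1)\vee\dots\vee\neg T_{a_j}(x_j)\vee\neg P(\vec x)\big).$$
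This KB has rank $w+1$ and mentions no names. For $Y=\{a_1,\dots,a_j\}\subseteq V$, define
$$\chi_Y=\forall\vec x\,\big(\neg T_{a_1}(x_1)\vee\dots\vee\neg T_{a_j}(x_j)\big).$$
For every nonempty $C\subseteq V$ we have $M\models\mathcal I_0^C$, and $M\models\chi_Y^C$ iff $Y\not\subseteq C$.

We claim that

$(*)$ in any model of $\mathcal I_0\wedge\neg\alpha_w$, the set $\{a:T_a\text{ is nonempty}\}$ meets every $W_i$.

Indeed, every element has a label and an $E$-successor, and the labels of that successor have the next phase. So labels of all phases occur. Given $i$, choose elements with labels of phases $i_1,\dots,i_w$. They have an $R$-successor, and $\mathcal I_0$ forces its label to lie in $W_i$.

**Part (a).** Identify $V$ with $\mathbb Z_L\times\{0,1\}^{\mathbb Z_L^w}$. Under $\mu$, the first coordinate is uniform and is the phase. The bits are independent of it and of each other, and each is $1$ with probability $\epsilon$. Let $W_i$ be the set of names whose $i$th bit is $1$.

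Let $\mathcal I$ consist of $\mathcal I_0$ and all $\chi_Y$ for which $Y$ meets every $W_i$. By $(*)$, $\mathcal I\models\alpha_w$.

Let $D_0$ be concentrated on $(M,\mu)$. To draw from $D_1$, choose $i$ uniformly, condition $\mu$ on $C=V\setminus W_i$, and take the model $M^\pi$ of Lemma 2 for this $C$. Since $M\models\mathcal I^C$, this model satisfies $\mathcal I$, and $\mathcal I$ is confirmed on $S$. The model agrees with $M$ on $C$, so the example is the same function of the draws under $D_0$ and $D_1$.

Let $X$ count the sets $W_i$ that contain no draw. Under $D_0$, $X$ is binomial with mean $\lambda=L^w(1-\epsilon)^n$. The likelihood ratio of the draws under $D_1$ to those under $D_0$ is $X/\lambda$. The total variation distance is therefore
$$\tfrac12\,\mathbb E\,|X/\lambda-1|\le\frac1{2\sqrt\lambda}.$$
Using $1-\epsilon\ge e^{-\epsilon/(1-\epsilon)}$, we get $\lambda\ge L^{\,w-(1-\xi)w/(1-\epsilon)}\to\infty$.

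**Part (b).** Take $w=1$. Let $t$ be the largest multiple of $k-1$ with $4^t\le L$, so that $t=\Theta(\log L)$. Let phases $0$ and $1$ each consist of $t$ names of mass $\epsilon/t$, and call the set of these $2t$ names $W$. Let every other phase be a single name. Since $\binom{2t}t\le L$, we can choose the sets $W_i$ to run through all $t$-element subsets of $W$.

Partition $W$ into $t/(k-1)$ groups of size $2(k-1)$. Let $\mathcal I$ consist of $\mathcal I_0$ and all $\chi_Y$ for which $Y$ is a set of $k$ names from one group. Its rank is $k$.

A set meeting every $W_i$ contains at least $t+1$ names of $W$, and hence $k$ names from one group. So $(*)$ gives $\mathcal I\models\alpha_1$. Finally, $\mathcal I$ fails to be confirmed on $k$ draws only if they all fall in one group. This has probability
$$\frac t{k-1}\Big(\frac{2(k-1)\epsilon}{t}\Big)^k=O\Big(\frac{\epsilon^k}{t^{k-1}}\Big).\qquad∎$$

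## 7 Tractable Reasoning

Algorithm 1 searches over sets of names and solves satisfiability problems. As in earlier work on implicit learning, we obtain polynomial time by asking for completeness only with respect to simple proofs. Here they are first-order proofs, and they may use Skolem functions.

In this section, a *structure* may be finite or infinite, and interprets the names in $A$ as distinct elements. Let $\Gamma$ be a finite set of clauses, with names in $A$, such that every structure satisfying $\neg\beta$ expands to a model of $\Gamma$. Skolemization and the usual definitional clause form give such a $\Gamma$ of polynomial size. Let $r\ge1$ bound the arities and the number of variables per clause in $\Gamma$.

Let $\mathcal I$ be a proper$^+$ KB with names in $A$. By distributing its equality conditions, we may write it as a set of clauses with equality literals. This preserves witnessing.

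**Definition 13.** A *refutation of $\Gamma$ using $\mathcal I$* is a sequence of clauses with names in $A$, ending in the empty clause. Each line $F$ belongs to $\Gamma$ or is obtained by one of two rules.

- *Consequence.* There are substitution instances $F_1,\dots,F_j$ of earlier lines, with $j\ge0$, such that $F_1\wedge\dots\wedge F_j\supset F$ holds in every structure under every binding. The width of the step is the number of distinct atoms and compound terms in $F,F_1,\dots,F_j$.
- *Cases.* There is a substitution instance $l_1\vee\dots\vee l_j$ of a clause of $\mathcal I$ such that each $\neg l_i\vee F$ is an earlier line. The width of the step is one, plus the number of distinct atoms in $F$, plus the number of distinct compound terms in $F,l_1,\dots,l_j$.

Subterms are included in these counts. The *width* of the refutation is the largest width of a step.

The first rule includes resolution, factoring and paramodulation. The second allows implicit clauses of any length. Lines may be reused, and their number is unrestricted.

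To detect such refutations we use a local consistency test, adapting the characterization of resolution width by Atserias and Dalmau [2008]. Fix a finite nonempty $C\supseteq A$. A *cell* is an expression $P(\vec c)$ or $f(\vec c)$, with a symbol of $\Gamma$ and arguments in $C$. An *assignment* gives values to some cells: truth values to predicate cells, and elements of $C$ to function cells. It *falsifies* a clause if, under some binding of the variables in $C$, it determines all terms and atoms of the clause and makes every literal false.

An *$h$-family* is a nonempty set of assignments, each to at most $h$ cells, such that:

- each member agrees with $N$ and falsifies no clause of $\Gamma$;
- each restriction of a member is a member;
- each member with fewer than $h$ cells extends, within the set, to any further cell.

Algorithm $1'$ accepts an example if, for some $c\in B\cup S$, there is no $h$-family on $C=A\cup S\cup\{c\}$. It returns the fraction of examples accepted.

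**Theorem 14.** *Let $m$ and $n$ be as in Theorem 8, let $d=0$, and let $h\ge1$. With probability at least $1-\delta$, Algorithm $1'$ satisfies I, and returns $\hat p\ge p-\gamma$ whenever there is a proper$^+$ KB $\mathcal I$ with names in $A$ such that*

1. *$\Gamma$ has a refutation of width at most $h$ using $\mathcal I$, and*
2. *with probability at least $p$, $\mathcal I^{A\cup S\cup\{c\}}$ is witnessed for some $c\in B\cup S$.*

*Apart from reading its input, it spends time $(|B|+n)\big(|\Gamma|(|A|+n+2)\big)^{O(rh)}$ on each example.*

**Proof.** There are at most $|\Gamma||C|^r$ cells. List the assignments that satisfy the first condition on a family. Then repeatedly delete any assignment that lacks a required restriction or extension. What remains is the largest $h$-family if one exists, and is empty otherwise. This gives the time bound. As before, it suffices to bound the acceptance probability.

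**Soundness.** If $M\not\models\beta^C$, the substructure of $M$ on $C$ expands to a model of $\Gamma$. Its restrictions to at most $h$ cells form an $h$-family. So acceptance implies $M\models\beta^C$ for a large $C$, and Lemma 7 applies.

**Completeness.** Suppose $\mathcal I^C$ is witnessed and an $h$-family exists. Interpret the predicates outside $\Gamma$ by a fixed completion of $N$, so that their atoms need no cells. We show by induction that no member of the family falsifies a line of the refutation. This holds for clauses of $\Gamma$. Note also that an assignment falsifying a substitution instance of a clause falsifies the clause itself.

Suppose a member falsifies a derived line $F$. Keep only the cells used to evaluate $F$, and extend the binding arbitrarily to the other variables of the step.

For a consequence step, extend the member one cell at a time, innermost terms first, until all terms and atoms of the step are determined. Each uses at most one cell, so the width bound permits these extensions. Complete the result to a structure on $C$. Since $F$ is false there under the binding, so is some $F_i$. The member therefore falsifies an earlier line.

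For a step by cases, extend the member until all terms of $l_1,\dots,l_j$ are determined. This yields a ground instance over $C$ of a clause of $\mathcal I$. That instance is witnessed, so some $l_i$ is a true equality literal or is true in $N$. Add its cell if it needs one. The resulting member agrees with $N$, and so falsifies the earlier line $\neg l_i\vee F$.

This completes the induction. But every assignment falsifies the empty clause, a contradiction. So no $h$-family exists, and the example is accepted. ∎

For fixed $r$ and $h$, and $n$ as in Corollary 10(b), the running time is polynomial in the input size, $1/\epsilon$, $1/\gamma$ and $\log(1/\delta)$. In the original model, the algorithm makes one test per name, in place of one test per $k$-tuple of names.

**Discussion.** Acceptability and spare names enter Theorem 8 only through Lemma 3. Equalities between variables may therefore be allowed whenever $\Delta\wedge\mathcal I\supset\alpha$ also holds in finite structures. Some such condition is needed: $\forall x\forall y\,(x=y)$ entails everything over $\mathbb N$, yet is witnessed for any single name.

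Symmetry can replace the random draws. Suppose the distribution of $M$ is invariant under finite permutations of the names outside $A$. Take $B=A$, let $s_1,\dots,s_n$ be fixed distinct names outside $A$, and replace $\mu$ in Definition 4 by upper density in $\mathbb N$. For fixed $\vec a$, the indicators that $\psi(\vec a,c)$ is not $\epsilon$-true, for $c$ outside $A$ and $\vec a$, form an exchangeable sequence. By de Finetti's theorem, given their limiting frequency they are independent with that mean. This is all that the proof of Lemma 7 needs, so Theorems 8 and 14 hold in this setting too.

The tolerant semantics does have limits. It says little about a universal claim whose counterexamples are rare. Likewise, an existential quantifier in $\Delta$ becomes universal in $\beta$, so that premise counts as holding only when its witnesses have mass at least $\epsilon$. Sparse relations would call for draws that follow the relations, which we do not treat.

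## 8 Conclusions

Implicit learning extends to first-order queries with arbitrary quantifier alternation, with no increase in the number of examples. In the original model, the queries that can be handled are exactly those for which $\Delta\supset\alpha$ is persistent, and neither a rank bound nor more than one extra name is needed. With a tolerance $\epsilon$ on universal quantifiers, every acceptable query can be handled using about $(w/\epsilon)\ln(1/\epsilon)$ random names per example. Both this number and the permitted fraction of unwitnessed bindings are optimal.
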